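# A Short Convergence Proof for an Alternating Direction Method for Linear Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Pu proposed an explicit alternating direction method for linear variational inequalities in $\mathbf R^n$ with linear equality constraints. We give a short, self-contained proof that it converges to a solution. The hypotheses are the original ones: the matrix is positive semidefinite but need not be symmetric, the problem in multiplier form is solvable, and the parameters lie in their original ranges. The proof needs no lower bound on the stepsize and no analysis of residual sequences. It uses one variational inequality and the continuity of one step of the method.

**Key words** alternating direction method, linear variational inequality problem, global convergence, Fejér monotonicity

## 0 Introduction

Let $K\subset\mathbf R^n$ be nonempty, closed and convex, and let $H\in\mathbf R^{n\times n}$, $A\in\mathbf R^{m\times n}$, $c\in\mathbf R^n$, $b\in\mathbf R^m$. The linear variational inequality for $Hx+c$ on $\{x\in K\mid Ax=b\}$ has the following multiplier form: find $u^*\in\Omega$ with
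$$(w-u^*)^TF(u^*)\ge0\qquad\forall w\in\Omega, \tag{1}$$
where
$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}Hx+c-A^Ty\\Ax-b\end{pmatrix},\qquad \Omega=K\times\mathbf R^m .$$
As in [1], we assume throughout that (1) has a solution and that $x^THx\ge0$ for all $x$. Symmetry of $H$ is not assumed. The terms in $A$ cancel in $(u-u')^T(F(u)-F(u'))$, so $F$ is monotone:
$$(u-u')^T(F(u)-F(u'))=(x-x')^TH(x-x')\ge0. \tag{2}$$

He and Zhou [2] and Han and Lo [3] gave alternating direction methods that require only projections onto $K$ and matrix-vector products. A self-adaptive method of this kind appears in [4]. Pu [1] introduced the method studied here and showed that it converges globally. His proof first establishes a contraction inequality, in the manner of He [5] and Solodov and Tseng [6]. It then bounds the stepsize from below, shows that two residuals tend to zero, and passes to the limit in a projection formula. The general theories of Giselsson [7] and of Bùi and Combettes [8] treat closely related iterations along similar lines.

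We show that these last three steps can be omitted. Away from the solutions, one step of the method is a continuous map that moves every point strictly closer to every solution, and this already forces convergence.

The principle behind this is classical; see Diaz and Metcalf [9] and Elsner, Koltracht and Neumann [10]. Viewing the predictor as an exact solution of a perturbed problem is also a known device [7, 8, 11]. Our contribution is the shorter proof obtained by combining the two. No result of these papers is used below.

Norms are Euclidean for vectors and spectral for matrices. Apart from the Bolzano–Weierstrass theorem, we use only two textbook facts about the projection $P_C$ onto a nonempty closed convex set $C$: it is nonexpansive, and $(w-P_C[z])^T(P_C[z]-z)\ge0$ for all $w\in C$.

## 1 The Algorithm

**Algorithm** (Pu [1]). Fix $0<\tau<2$, $\mu>\|H+A^TA\|$ and $u^0\in\Omega$, and put $B=\mu I-(H+A^TA)$. From $u^k=(x,y)$ compute
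$$\bar x=P_K[z],\qquad z=\tfrac1\mu\,(Bx-c+A^Ty+A^Tb),$$
$$\rho=\frac{(x-\bar x)^TB(x-\bar x)+\|A\bar x-b\|^2}{\|B(x-\bar x)\|^2+\|A\bar x-b\|^2},$$
$$x^{k+1}=P_K[x-\tau\rho B(x-\bar x)],\qquad y^{k+1}=y-\tau\rho(A\bar x-b).$$

For $u=(x,y)$, define
$$\bar y=y-(A\bar x-b),\qquad \bar u=\begin{pmatrix}\bar x\\ \bar y\end{pmatrix}\in\Omega,\qquad d=\begin{pmatrix}B(x-\bar x)\\ y-\bar y\end{pmatrix}.$$
These are continuous functions of $u$, and the algorithm reads $u^{k+1}=T(u^k)$, where
$$T(u)=P_\Omega[u-\tau\rho d],\qquad \rho=\frac{(u-\bar u)^Td}{\|d\|^2}.$$
The choice of $\mu$ gives $e^TBe>0$ for $e\ne0$. Hence $(u-\bar u)^Td>0$ on the open set $U=\{u\mid u\ne\bar u\}$. *On $U$, therefore, $\rho d\neq 0$ and $T$ is well defined and continuous.*

Substituting $\mu\bar x=B\bar x+H\bar x+A^TA\bar x$ gives
$$\mu(\bar x-z)=H\bar x+c-A^T\bar y-B(x-\bar x).$$
The right side is the first block of $F(\bar u)-d$, and the second block is zero by the definition of $\bar y$. Since $\bar x=P_K[z]$, it follows that
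$$(w-\bar u)^T(F(\bar u)-d)\ge0\qquad\forall w\in\Omega. \tag{3}$$
If $u\notin U$, then $\bar u=u$ and $d=0$, so (3) becomes (1). *Thus every point outside $U$ is a solution.* At such a point the formula for $\rho$ reads $0/0$, and the algorithm is understood to stop.

## 2 Global Convergence

The first theorem is the contraction inequality of [1], which we derive from (3).

**Theorem 1** Let $H$ be positive semidefinite, $\mu>\|H+A^TA\|$ and $0<\tau<2$. For every $u\in U$ and every solution $u^*$ of (1),
$$\|T(u)-u^*\|^2\le\|u-u^*\|^2-\tau(2-\tau)\rho^2\|d\|^2<\|u-u^*\|^2 .$$

**Proof** By (3), (2) and (1), in this order,
$$(\bar u-u^*)^Td\ge(\bar u-u^*)^TF(\bar u)\ge(\bar u-u^*)^TF(u^*)\ge0 .$$
Adding $(u-\bar u)^Td=\rho\|d\|^2$ gives $(u-u^*)^Td\ge\rho\|d\|^2$. As $P_\Omega$ is nonexpansive and fixes $u^*$, and $\rho>0$,
$$\|T(u)-u^*\|^2\le\|u-u^*-\tau\rho d\|^2\le\|u-u^*\|^2-(2\tau-\tau^2)\rho^2\|d\|^2. \qquad\square$$

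The second is the main theorem of [1].

**Theorem 2** Let $H$ be positive semidefinite, $\mu>\|H+A^TA\|$ and $0<\tau<2$, and suppose that (1) has a solution. Then for every $u^0\in\Omega$ the algorithm either stops at a solution of (1) or generates a sequence converging to one.

**Proof** Suppose that it does not stop, and fix a solution $u^*$. By Theorem 1, $\|u^k-u^*\|$ decreases to a limit $\ell$, so some subsequence $u^{k_j}$ converges to a point $\tilde u$. If $\tilde u\in U$, the continuity of $T$ and Theorem 1 give
$$\ell=\lim_j\|T(u^{k_j})-u^*\|=\|T(\tilde u)-u^*\|<\|\tilde u-u^*\|=\ell, \tag{4}$$
which is impossible. So $\tilde u\notin U$, and $\tilde u$ is a solution. By Theorem 1 again, $\|u^k-\tilde u\|$ is decreasing. It tends to zero along a subsequence, hence $u^k\to\tilde u$. $\square$

## 3 Comparison with Earlier Proofs

This section is not needed for the proof.

**The steps removed.** After its contraction inequality, [1] takes four further steps to identify a cluster point:

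1. It estimates the numerator and denominator of the stepsize to obtain a uniform positive lower bound.
2. It deduces that $A\bar x^k-b$ and $(x^k-\bar x^k)^TB(x^k-\bar x^k)$ tend to zero.
3. It passes to the limit in the equality constraint and in the formula for $\bar x^k$.
4. It appeals to the fixed-point characterization of solutions.

The single line (4) replaces the first three steps. The fourth is unnecessary, because (3) both yields the contraction and identifies the solutions.

The analyses in [7, 8] concern iterations in Hilbert space without the final projection $P_\Omega$. The first bounds the stepsize [7, Proposition 7]. The second imposes an asymptotic condition on the residuals, which it verifies from strong monotonicity and Lipschitz constants [8, Theorem 4.2 and Remark 4.3]. Both then use the closedness of the graph of a maximal monotone operator. None of this is needed above. In exchange, our argument is finite-dimensional, as is the theorem of [1], and we claim no rate of convergence.

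**An error avoided.** Step 1 in [1] uses $e^TBe\ge\lambda_{\min}(B)\|e\|^2$, which can fail when $H$ is not symmetric. In the two-dimensional case of the test problem of [1],
$$H=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad A=(1,1),$$
we have $\lambda_{\min}(B)=\mu-2-\sqrt3$, whereas $e^TBe/\|e\|^2=\mu-4$ for $e=(1,1)^T$. The step can be repaired by using $\mu-\|H+A^TA\|$ in place of $\lambda_{\min}(B)$. Our proof does not contain this step.

**No stepsize bound is implicit in the proof.** Replace $Hx+c$ by a continuous monotone map $f:K\to\mathbf R^n$. Suppose that the resulting problem (1) is solvable, and that $G(x)=\mu x-f(x)-A^TAx$ is strictly monotone on $K$ for some $\mu>0$. In the algorithm, replace $Bx-c$ by $G(x)$ and $B(x-\bar x)$ by $G(x)-G(\bar x)$. The proof then holds unchanged for $u\in\Omega$, since $(u-\bar u)^Td>0$ on $U$ and
$$\mu(\bar x-z)=f(\bar x)-A^T\bar y-(G(x)-G(\bar x)).$$

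In this setting $\rho$ need not have a positive lower bound. Let $K$ be the closed unit disc, $A=0$, $b=0$, $\mu=3$, and let $J$ be rotation through a right angle. Take $G(x)=Jx+\|x\|^2x$ and $f(x)=3x-G(x)$. The derivative of $\|x\|^2x$ is symmetric with eigenvalues $\|x\|^2$ and $3\|x\|^2$. So $f$ is monotone and $G$ is strictly monotone on $K$, and $u=0$ is a solution. Here $\bar x=G(x)/3$. As $x\to0$, the numerator of $\rho$ is $O(\|x\|^4)$ while its denominator has exact order $\|x\|^2$, so $\rho\to0$.

## 4 Conclusion

For a positive semidefinite matrix and a solvable problem (1), the convergence of Pu's method follows from inequality (3) and a compactness argument. The full ranges $0<\tau<2$ and $\mu>\|H+A^TA\|$ are covered. Beyond the identity $(u-\bar u)^Td=\rho\|d\|^2$ that defines it, the proof uses only that the stepsize is positive and continuous away from the solutions.

## References

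[1] Pu Z Q. A simple alternating direction method for linear variational inequality problems. *Journal of Nanjing Normal University (Natural Science Edition)*, 2007, 30(3): 21–25.

[2] He B S, Zhou J. A modified alternating direction method for convex minimization problems. *Applied Mathematics Letters*, 2000, 13: 123–130.

[3] Han D R, Lo H K. A new stepsize rule in He and Zhou's alternating direction method. *Applied Mathematics Letters*, 2002, 15: 181–185.

[4] Han D R, Lo H K, Wang Z W. A simple self-adaptive alternating direction method for linear variational inequality problems. *Computers and Mathematics with Applications*, 2007, 53: 1595–1604.

[5] He B S. A class of projection and contraction methods for monotone variational inequalities. *Applied Mathematics and Optimization*, 1997, 35: 69–76.

[6] Solodov M V, Tseng P. Modified projection-type methods for monotone variational inequalities. *SIAM Journal on Control and Optimization*, 1996, 34: 1814–1830.

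[7] Giselsson P. Nonlinear forward-backward splitting with projection correction. arXiv:1908.07449.

[8] Bùi M N, Combettes P L. Warped proximal iterations for monotone inclusions. arXiv:1908.07077.

[9] Diaz J B, Metcalf F T. On the set of subsequential limit points of successive approximations. *Transactions of the American Mathematical Society*, 1969, 135: 459–485.

[10] Elsner L, Koltracht I, Neumann M. Convergence of sequential and asynchronous nonlinear paracontractions. *Numerische Mathematik*, 1992, 62: 305–319.

[11] Solodov M V, Svaiter B F. A hybrid projection-proximal point algorithm. *Journal of Convex Analysis*, 1999, 6: 59–70.
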